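# No Learning Rate or Batch Size Can Replace Momentum: The Exact Accuracy Threshold of Quasi-Hyperbolic Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum is used throughout deep learning, yet the standard nonconvex analyses give it the same guarantee as stochastic gradient descent (SGD). We prove that momentum is necessary for Goldstein stationarity, the usual criterion when a loss has no useful smoothness bound. On $G$-Lipschitz losses, the best accuracy that quasi-hyperbolic momentum (QHM) with weights $(\beta,\gamma)$ can guarantee in a dimension-free number of steps is exactly
$$G\sqrt{\frac{1+\beta-2\gamma\beta}{3+3\beta-4\gamma\beta}}.$$
Random learning rates approach this value with batch size one. No randomized, gradient-adaptive learning rate goes below it, even with exact gradients. For SGD the threshold is $G/\sqrt3$, and beating it takes a number of steps exponential in the dimension. For general methods that combine the last $M$ gradients it is exactly $G/\sqrt{M+2}$. A polynomial gap remains on smooth finite sums with all constants fixed: SGD needs $\Theta(\epsilon^{-4})$ stochastic gradients, even with learning rates and batch sizes chosen in hindsight, whereas QHM needs $\mathcal O(\epsilon^{-3})$.

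**Keywords:** nonconvex optimization; momentum; batch size; learning rate; Goldstein stationarity; lower bounds

## 1 Introduction

Neural networks are rarely trained with plain stochastic gradient descent (SGD). Most optimizers move along an average of past gradients, as in the normalized stochastic heavy-ball method (NSHB) and stochastic Nesterov momentum (SNAG). Quasi-hyperbolic momentum (QHM) (Ma and Yarats, 2019) contains all three methods. A basic question is whether this averaging achieves anything in stochastic nonconvex optimization that a well-chosen learning rate and batch size cannot.

Gitman et al. (2019) proved asymptotic convergence of QHM, and Liu et al. (2020) showed that NSHB converges as fast as SGD. Imaizumi and Iiduka (2025) analyzed mini-batch QHM on smooth losses with bounded gradients. They showed that an increasing batch size can take the place of a decaying learning rate, as advocated by Smith et al. (2018). None of these bounds favors momentum. Indeed, under smoothness and bounded variance, SGD finds a point with $\|\nabla f\|\le\epsilon$ using $\mathcal O(\epsilon^{-4})$ stochastic gradients (Ghadimi and Lan, 2013), and no method does better (Arjevani et al., 2023).

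Benefits of momentum are known under more structure, such as quadratic losses (Garg and Dereziński, 2026) or convexity (Ma and Chen, 2026). An upper bound alone does not establish such a benefit, however. With a Lipschitz Hessian, momentum attains the rate $\mathcal O(\epsilon^{-7/4})$ (Hermant et al., 2026), but so does gradient descent with a suitable step-size rule (He and Jiang, 2026).

Neural network losses often have no useful smoothness bound. The standard goal is then a $(\delta,\epsilon)$-stationary point, at which some average of gradients within distance $\delta$ has norm at most $\epsilon$ (Goldstein, 1977; Zhang et al., 2020). Cutkosky et al. (2023) find one using $\mathcal O(\delta^{-1}\epsilon^{-3})$ stochastic gradients, which is optimal even without noise (Kornowski, 2026).

Two results are closest to ours. Zhang and Cutkosky (2024) obtained the optimal rate for a relaxed criterion by giving SGD with momentum an exponentially distributed learning rate. Jordan et al. (2023) and Tian and So (2024) showed that deterministic methods have no dimension-free guarantee. Hence randomness is needed. These results leave open whether momentum is needed as well, and if so, how much.

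### 1.1 Contribution

We answer both questions.

- We determine the exact dimension-free accuracy of QHM for every pair of constant momentum weights (Theorem 1).

The threshold is of order $G\sqrt{1-\gamma\beta}$ and does not depend on the batch size. It is attained in the limit by random learning rates, and no learning rate scheduler improves it. With time-varying weights, arbitrarily high accuracy requires $\sup_k\gamma_k\beta_k=1$.

- We show that the obstruction applies to general methods with short memory (Theorems 2 and 3).

A method that moves along combinations of its last $M$ gradients has the threshold $G/\sqrt{M+2}$. For SGD, the lower bound lasts for exponentially many steps in the dimension. The difficulty is that the loss must be fixed before the random step lengths are drawn. We construct losses that make the optimizer record, in spare coordinates, the information needed to mislead its next step.

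- We separate QHM from SGD in sample complexity under smoothness, bounded variance, and bounded gradients (Theorem 4 and Corollary 6).

These are the assumptions of Imaizumi and Iiduka (2025). The exponents are $4$ for SGD and at most $3$ for QHM. Any fixed $\beta<1$ with bounded learning rates still gives exponent $4$.

To our knowledge, the lower bounds and the exact thresholds are new. The upper bounds use the random-scaling identity of Zhang and Cutkosky (2024). The $\epsilon^{-3}$ rate is due in substance to them and to Cutkosky et al. (2023).

## 2 Preliminaries

### 2.1 Notation

We use the Euclidean inner product and norm on $\mathbb R^d$, and write $[0:K]=\{0,\dots,K\}$. For a continuously differentiable $f$ and $\delta>0$, define
$$\|\nabla f(x)\|_\delta:=\min\big\{\|v\| : v\in\operatorname{conv}\{\nabla f(y):\|y-x\|\le\delta\}\big\}.$$
A point $x$ is *$(\delta,\epsilon)$-stationary* if $\|\nabla f(x)\|_\delta\le\epsilon$. Since $\|\nabla f(x)\|_\delta\le\|\nabla f(x)\|$, our lower bounds also hold for the gradient norm.

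### 2.2 Conditions and Algorithm

Let $G,\Delta>0$. We impose the following conditions.

**(C1)** $f=\frac1n\sum_{i=1}^nf_i$, where each $f_i:\mathbb R^d\to\mathbb R$ is continuously differentiable with $\|\nabla f_i\|\le G$. Moreover, $f(0)-\inf f\le\Delta$.

**(C2)** Indices are drawn independently and uniformly from $\{1,\dots,n\}$. Step $k$ uses the next $b_k$ indices, and $g_k$ is the average of their gradients at $x_k$.

**Algorithm 1 (Mini-batch QHM).** Given $\alpha_k>0$, $\beta_k\in[0,1)$, and $\gamma_k\in[0,1]$, start from $x_0=0$ and $\boldsymbol d_{-1}=0$. For $k=0,1,\dots$, set
$$\boldsymbol d_k=(1-\beta_k)g_k+\beta_k\boldsymbol d_{k-1},\qquad \boldsymbol m_k=(1-\gamma_k)g_k+\gamma_k\boldsymbol d_k,\qquad x_{k+1}=x_k-\alpha_k\boldsymbol m_k.$$

The choices $\gamma_k=0$, $\gamma_k=1$, and $\gamma_k=\beta_k$ give SGD, NSHB, and SNAG, respectively. Unrolling the recursion gives $\boldsymbol m_k=\sum_{i\le k}c_{k,i}g_i$, where
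$$c_{k,k}=1-\gamma_k\beta_k,\qquad c_{k,i}=\gamma_k(1-\beta_i)\prod_{j=i+1}^k\beta_j\quad(i<k),\qquad \sum_{i\le k}c_{k,i}\le1.\tag{1}$$

### 2.3 Learning Rate and Batch Size Schedulers

We consider two kinds of learning rates.

**[Random LR]** $\alpha_k=\alpha s_k$, where the $s_k$ are independent exponential variables with mean one, independent of the samples.

**[Arbitrary LR]** $\alpha_k>0$ is any measurable function of a random seed and of $g_0,\dots,g_k$. It may also depend on the dimension, the horizon, and all problem constants.

[Arbitrary LR] includes [Random LR], constant and decaying schedules, warm restarts, and normalization or clipping of the step. Our upper bounds hold for every fixed batch size schedule, including $b_k=1$. Our lower bounds hold for all batch sizes.

### 2.4 Momentum Weight Schedulers

We consider the following ways of weighting past gradients.

**[Constant Momentum]** Algorithm 1 with $\beta_k=\beta$ and $\gamma_k=\gamma$.

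**[Scheduled Momentum]** Algorithm 1 with predetermined weights. We write $\overline{\gamma\beta}:=\sup_k\gamma_k\beta_k$.

**[Memory $M$]** Any method of the form
$$x_{k+1}=x_k-\sum_{i=\max\{0,k-M+1\}}^k\lambda_{k,i}g_i,\qquad\lambda_{k,k}\ne0.$$
The coefficients may have either sign, and they are chosen as freely as in [Arbitrary LR].

## 3 Accuracy Threshold and Sample Complexity of Quasi-Hyperbolic Momentum

We first consider losses without a smoothness bound. For a memory scale $\tau\ge1$ and a tolerance $\eta\in(0,1)$, our upper bounds use [Random LR] with
$$T=\Big\lceil\frac\tau{\eta^2}\Big\rceil,\qquad\alpha=\frac{\eta\delta}{GT},\qquad K=T\Big\lceil\frac\Delta{\eta^2G\delta}\Big\rceil,\tag{2}$$
and an independent output index $R$ that is uniform on $\{0,T,\dots,K-T\}$. None of these parameters depends on $d$.

**Theorem 1 (Exact accuracy threshold of QHM).** Let $\eta,\rho\in(0,1)$ and
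$$\epsilon_\star:=G\sqrt{\frac{1+\beta-2\gamma\beta}{3+3\beta-4\gamma\beta}}.$$

(i) **[Upper Bound]** Under (C1) and (C2), Algorithm 1 with [Constant Momentum], [Random LR], and the parameters (2) for $\tau=1/(1-\beta)$ satisfies
$$\mathbb E\|\nabla f(x_R)\|_\delta^2\le\epsilon_\star^2+8\eta G^2.$$

(ii) **[Lower Bound]** Let $\delta\le\Delta/(2G)$, let $K\ge1$ be any integer, and let $d\ge17K/\eta$. For [Constant Momentum] and every [Arbitrary LR], there is a $C^\infty$ function $f$ on $\mathbb R^d$, satisfying (C1) with $n=1$, such that with probability at least $1-\rho$,
$$\|\nabla f(x)\|_\delta\ge\epsilon_\star-8\eta G\qquad\text{for all }x\in\operatorname{span}\{g_0,\dots,g_{K-1}\}.$$

(iii) **[Time-Varying Weights]** For [Scheduled Momentum] with $\overline{\gamma\beta}<1$, statement (ii) holds with $\epsilon_\star$ replaced by $G\sqrt{(1-\overline{\gamma\beta})/5}$.

The span in (ii) contains $x_0,\dots,x_K$ and all their averages. Since $n=1$, the gradients are exact, so increasing the batch size has no effect. The threshold satisfies $(1-\gamma\beta)/6\le\epsilon_\star^2/G^2\le2(1-\gamma\beta)$. Some values of $\epsilon_\star/G$ are as follows.

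| Method | $\beta=0.9$ | $\beta=0.99$ | $\beta=0.999$ |
|---|---|---|---|
| SGD ($\gamma=0$) | 0.577 | 0.577 | 0.577 |
| QHM ($\gamma=0.7$) | 0.449 | 0.435 | 0.433 |
| SNAG ($\gamma=\beta$) | 0.337 | 0.121 | 0.039 |
| NSHB ($\gamma=1$) | 0.218 | 0.071 | 0.022 |

The next theorem shows that exponential weights are not the cause of the threshold.

**Theorem 2 (Exact accuracy threshold with finite memory).** Let $M\ge1$.

(i) **[Upper Bound]** Under (C1) and (C2), with $g_k=0$ for $k<0$ and the parameters (2) for $\tau=M$, the method
$$x_{k+1}=x_k-\alpha s_k\sum_{j=0}^{M-1}\frac{2(M-j)}{M(M+1)}\,g_{k-j}$$
satisfies $\mathbb E\|\nabla f(x_R)\|_\delta^2\le G^2/(M+2)+8\eta G^2$.

(ii) **[Lower Bound]** Theorem 1(ii) holds for every [Memory $M$] method, with $\epsilon_\star$ replaced by $G/\sqrt{M+2}$.

Thus a dimension-free guarantee of accuracy $\epsilon$ requires $M\ge G^2/\epsilon^2-2$. The lower bounds above last for a number of steps proportional to $d$. For SGD they last much longer.

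**Theorem 3 (Exponential lower bound for SGD).** For every $\eta\in(0,1)$ there is $c>0$ with the following property. Let $d\ge1/c$ and $\delta\le\Delta/(2G)$. For SGD with any [Arbitrary LR], there is a $C^\infty$ function $f$ on $\mathbb R^d$, satisfying (C1) with $n=1$, such that with probability at least $1-e^{-cd}$,
$$\min_{k\le e^{cd}}\|\nabla f(x_k)\|_\delta\ge\frac G{\sqrt3}-8\eta G.$$

The losses in Theorems 1–3 have finite but very large smoothness constants. We now prescribe the smoothness constant and count stochastic gradients.

**Assumption 1 (Smoothness and bounded variance).** Each $\nabla f_i$ is $L$-Lipschitz, and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**Theorem 4 (Lower bound on the number of stochastic gradients).** Let $H:=\min\{G,\sqrt{L\Delta}\}$, $0<\sigma\le G/2$, $0<\epsilon\le H/8$, and $\delta\le\Delta/(2H)$. Fix one of the following families of runs.

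(i) **[SGD]** The learning rates and batch sizes are unrestricted. Set $D=0$.

(ii) **[Bounded Momentum]** Algorithm 1 is run with $\beta_k\le\bar\beta<1$ and $\alpha_k\le\bar\alpha$. Set
$$D=\Big\lceil\frac1{1-\bar\beta}\log\Big(2+\frac{\bar\alpha L\sigma^2}{(1-\bar\beta)\epsilon^2}\Big)\Big\rceil.$$

Let
$$N:=\Big\lfloor\frac{\sigma^2H^2}{4\cdot10^4(D+1)^2\epsilon^4}\Big\rfloor.$$
There is a finite sum $f$ satisfying (C1) and Assumption 1 for which the following holds with probability at least $0.99$. Simultaneously for all runs in the family that use at most $N$ samples, every point $x$ in the convex hull of the iterates satisfies
$$\|\nabla f(x)\|_\delta\ge2\epsilon\qquad\text{and}\qquad f(x)\ge f(0)-\Delta/8.$$
In contrast, every $(\delta,\epsilon)$-stationary point of $f$ has loss at most $f(0)-\Delta/4$.

Because the statement is simultaneous, the schedulers may be chosen with full knowledge of $f$ and of all samples. For comparison, we give a version for Algorithm 1 of the guarantee of Cutkosky et al. (2023) and Zhang and Cutkosky (2024).

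**Proposition 5 (Upper bound using large momentum).** Suppose that (C1) and (C2) hold and $\epsilon\le G$. Let $T=\lceil(500G/\epsilon)^2\rceil$, $\beta=1-1/T$, and $\gamma\in[\beta,1]$. Use [Random LR] with
$$\alpha=\frac\delta{180G\sqrt T},\qquad K=2\Big\lceil\max\Big\{T,\frac{90\Delta T^{3/2}}{G\delta}\Big\}\Big\rceil=\mathcal O\Big(\frac{G^2}{\epsilon^2}+\frac{\Delta G^2}{\delta\epsilon^3}\Big).$$
If $R$ is uniform on $[0:K/2-1]$, then $x_R$ is $(\delta,\epsilon)$-stationary with probability at least $0.9$.

**Corollary 6 (Separation on smooth finite sums).** Suppose that (C1), (C2), and Assumption 1 hold with $L=\Delta=G=1$, and let $\sigma=\delta=1/2$. As $\epsilon\to0$, the worst-case number of stochastic gradients needed to reach a $(\delta,\epsilon)$-stationary point with probability $0.9$ is
$$\begin{cases}\Theta(\epsilon^{-4})&[\text{SGD with the best schedulers}],\\ \Omega\big(\epsilon^{-4}/\log^2(1/\epsilon)\big)&[\text{QHM with fixed bounds }\bar\beta<1\text{ and }\bar\alpha],\\ \mathcal O(\epsilon^{-3})&[\text{QHM as in Proposition 5, with }b_k=1].\end{cases}$$

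The separation also appears in the training loss. On the instance of Theorem 4(i), QHM lowers the loss by $\Delta/4$ with $\mathcal O(\epsilon^{-3})$ samples. SGD needs $\Omega(\epsilon^{-4})$ samples to lower it by more than $\Delta/8$.

## 4 Conclusion

For Goldstein stationarity, the momentum weights determine which accuracies are attainable in a dimension-free number of steps. We computed this threshold exactly for QHM and for finite-memory methods. We also showed that momentum saves a polynomial factor in samples on smooth finite sums, however SGD schedules its learning rate and batch size.

These are worst-case results, and we make no empirical claim about particular networks. Theorems 1–3 do not cover methods that use exact loss values, perturb their query points, or precondition coordinatewise. The exponential bound is proved only for SGD, and Theorem 4(i) has the optimal dependence on $L$ only when $L\Delta=\mathcal O(G^2)$. Removing these restrictions remains open.

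## Appendix A

### A.1 Lemmas

We start with the identity of Zhang and Cutkosky (2024). If $s$ is exponential with mean one and $\phi$ has a bounded continuous derivative, then
$$\mathbb E[\phi(s)-\phi(0)]=\int_0^\infty\phi'(t)e^{-t}\,dt=\mathbb E\phi'(s).$$
Apply this to $\phi(s)=f(x_k-\alpha s\boldsymbol m_k)$. Since $g_{k+1}$ is conditionally unbiased, $\mathbb E[f(x_k)-f(x_{k+1})]=\alpha\,\mathbb E\langle g_{k+1},\boldsymbol m_k\rangle$. Hence [Random LR] gives
$$\sum_{k=0}^{K-2}\mathbb E\langle g_{k+1},\boldsymbol m_k\rangle\le\frac\Delta\alpha.\tag{3}$$

The first lemma turns (3) into the sharp upper bounds.

**Lemma 7.** Let $(c_j)$ and $(c'_j)$ be probability distributions on $\{0,1,\dots\}$ with means at most $\tau$. Put $\boldsymbol m_k=\sum_jc_jg_{k-j}$ and $h_k=\sum_jc'_jg_{k-j}$, where $g_k=0$ for $k<0$. Suppose that for some $\nu>0$, all sequences $(g_k)$ and all $K$ satisfy
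$$\sum_{k=0}^{K-2}\langle g_{k+1},\boldsymbol m_k\rangle+\nu\sum_{k=0}^{K-1}\|g_k\|^2\ge(1+\nu)\sum_{k=0}^{K-1}\|h_k\|^2.\tag{4}$$
Then, under (C1) and (C2), the method $x_{k+1}=x_k-\alpha s_k\boldsymbol m_k$ with the parameters (2) satisfies
$$\mathbb E\|\nabla f(x_R)\|_\delta^2\le\frac{\nu G^2}{1+2\nu}+8\eta G^2.$$

*Proof.* Let $a^2=\nu/(1+\nu)$, and let a bar denote the average over $k\in[R:R+T-1]$. By (2), $\Delta/(\alpha K)\le\eta G^2$. Thus (3), (4), and convexity give
$$\mathbb E\|\bar h\|^2\le a^2G^2+\eta G^2.$$
Define
$$v=\overline{\nabla f(x_k)},\qquad q=\frac{x_R-x_{R+T}}{\alpha T}=\overline{s_k\boldsymbol m_k},\qquad p=\int_0^1\nabla f\big(x_R+t(x_{R+T}-x_R)\big)\,dt.$$

Shifting a window by $j$ changes the average of the $g_k$ by at most $2jG/T$. Hence $\|\bar h-\bar g\|$ and $\|\bar{\boldsymbol m}-\bar g\|$ are at most $2\tau G/T\le2\eta G$.

Given $R$, both $\bar g-v$ and $q-\bar{\boldsymbol m}$ are averages of $T$ martingale differences with second moments at most $G^2$. Their expected norms are therefore at most $G/\sqrt T\le\eta G$. It follows that $\mathbb E\|v-\bar h\|\le3\eta G$ and $\mathbb E\|v-q\|\le4\eta G$.

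The quantities $\langle p,q\rangle=(f(x_R)-f(x_{R+T}))/(\alpha T)$ telescope over $R$, so $\mathbb E\langle p,q\rangle\le\Delta/(\alpha K)\le\eta G^2$. Since $v$, $\bar h$, and $p$ have norms at most $G$, we obtain
$$\mathbb E\|v\|^2\le a^2G^2+7\eta G^2,\qquad\mathbb E\langle p,v\rangle\le5\eta G^2.$$
Consequently,
$$\mathbb E\Big\|\frac{v+a^2p}{1+a^2}\Big\|^2\le\frac{(a^2+a^4)G^2+7(1+2a^2)\eta G^2}{(1+a^2)^2}\le\frac{\nu G^2}{1+2\nu}+7\eta G^2.$$

The path from $x_R$ to $x_{R+T}$ has expected length at most $\alpha GT=\eta\delta$. With probability at least $1-\eta$, its length is at most $\delta$. In that case $(v+a^2p)/(1+a^2)$ lies in the convex hull that defines $\|\nabla f(x_R)\|_\delta$. Otherwise we use $\|\nabla f(x_R)\|_\delta\le G$. ∎

The second lemma is the main tool for the lower bounds. It reduces the problem to finding vectors such that each one is orthogonal to the preceding step. Revealing new coordinates one step at a time is classical (Nemirovski and Yudin, 1983). Here those coordinates store the phase of a small oscillation.

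**Lemma 8.** Let $\eta,\rho\in(0,1)$, $\delta\le\Delta/(2G)$, and $d\ge17K/\eta$. Consider a method
$$x_0=0,\qquad x_{k+1}=x_k-\sum_{i\le k}\lambda_{k,i}g_i,\qquad\lambda_{k,k}\ne0,$$
whose coefficients are measurable functions of a seed and of $g_0,\dots,g_k$. Suppose that there are fixed vectors $u,z_0,\dots,z_K$ and $a>0$ with $\|u\|=1$, $\|z_k\|\le1$, and $\langle z_k,u\rangle=a$, such that the coefficients always satisfy
$$\Big\langle z_{k+1},\sum_{i\le k}\lambda_{k,i}z_i\Big\rangle=0\qquad(k<K).\tag{5}$$
Then the conclusion of Theorem 1(ii) holds with $\epsilon_\star$ replaced by $Ga/\sqrt{1+a^2}$.

*Proof.* Put $J=\lceil12/\eta\rceil$ and $\kappa=G/(1+5\eta)$. Since $K+3+KJ\le d$, the space $\mathbb R^d$ contains the following mutually orthogonal parts:

- a copy of the span of $u,z_0,\dots,z_K$;
- a unit vector $p$;
- blocks of coordinates $y_0,\dots,y_{K-1}\in\mathbb R^J$, with basis vectors $e_{k,\ell}$ for $\ell\in[0:J-1]$.

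Let $v_k=z_k-p$ and $u_\star=(u+ap)/\sqrt{1+a^2}$. Then
$$\langle u_\star,v_k\rangle=0,\qquad\langle u_\star,p\rangle=\frac a{\sqrt{1+a^2}}.\tag{6}$$

*Step 1: An ideal run.* Let $\theta_0=1/2$, and let $\theta_1,\dots,\theta_K$ be independent and uniform on $[0,J)$. For a scale $w>0$, define the phases $\varphi_k(x)=\langle v_k,x\rangle/w+\theta_k$. Run the method with the answers
$$g_k=\kappa(z_k+\eta e_{k,\ell_k}),\qquad\ell_k=\lfloor\varphi_{k+1}(x_k)\rfloor\bmod J.\tag{7}$$

The variable $\theta_{k+1}$ is independent of everything that determines $x_k$. Hence the values $\varphi_{k+1}(x_k)\bmod J$ are uniform, mutually independent, and independent of the seed. In particular, *the law of this run does not depend on $w$*.

We may therefore fix $r>0$, independently of $w$, such that with probability at least $1-\rho/2$,
$$\kappa\eta|\lambda_{k,k}|\ge3r\qquad\text{for all }k<K.$$
Put $\zeta=\rho/(4K)$. With probability at least $1-\rho/2$, the fractional parts of all $\varphi_{k+1}(x_k)$ lie in $(\zeta,1-\zeta)$. Let $\mathcal E$ be the intersection of these two events.

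*Step 2: The loss.* Choose the following $C^\infty$ functions on $\mathbb R$.

- $S$ is $J$-periodic, with $S(t)=t$ on $[0,1]$, $|S|\le2$, and $-\eta\le S'\le1$. It rises on $[-1,2]$ and falls on the rest of the period, whose length is at least $9/\eta$.
- $\chi_\ell$ is $J$-periodic with values in $[0,1]$. Modulo $J$, it is supported in $(\ell,\ell+1)$ and equals one on $[\ell+\zeta,\ell+1-\zeta]$.
- $\varrho$ has values in $[0,1]$, equals one on $[-1/2,1/2]$, and vanishes outside $(-1,1)$.

For $1\le k<K$, define the gates
$$\Gamma_{k,\ell}=\Big(1-\varrho\Big(\frac{y_{k-1,\ell}}{2r}\Big)\Big)\prod_{\ell'\ne\ell}\varrho\Big(\frac{y_{k-1,\ell'}}r\Big)\prod_{i\ge k}\prod_{\ell'}\varrho\Big(\frac{y_{i,\ell'}}r\Big).$$
For $k=0$ there is a single gate, $\Gamma_{0,0}=\prod_{i,\ell'}\varrho(y_{i,\ell'}/r)$.

For $k\ge1$, the gate $\Gamma_{k,\ell}$ vanishes unless $y_{k-1,\ell}$ is the only coordinate of modulus at least $r$ in blocks $k-1,\dots,K-1$. Thus at most one gate is nonzero at any point. For a second scale $w'\le w$, set
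$$F(x)=\langle p,x\rangle+\sum_{k,\ell}\Gamma_{k,\ell}\Big[wS(\varphi_k(x)-\ell)+\eta w'\sum_{\ell'}\chi_{\ell'}(\varphi_{k+1}(x))\tanh\frac{y_{k,\ell'}}{w'}\Big].$$

*Step 3: Global bounds.* Each bracket has modulus at most $3w$, and the gates do not depend on $w$. Choose $w$ so small that differentiating the gates contributes at most $\eta$ to $\|\nabla F\|$, and that $3\kappa w\le\Delta/10$. Then choose $w'$ so small that differentiating the factors $\chi_{\ell'}(\varphi_{k+1})$ contributes at most $\eta$. Differentiating $\tanh$ also contributes at most $\eta$. Therefore, at every $x$,
$$\nabla F(x)=p+tv_k+\xi\qquad\text{for some }k,\quad t\in[-\eta,1],\quad\|\xi\|\le3\eta.\tag{8}$$
Since $p+tv_k=(1-t)p+tz_k$, (6) and (8) give
$$\|\nabla F\|\le1+5\eta,\qquad\langle\nabla F,u_\star\rangle\ge\frac a{\sqrt{1+a^2}}-3\eta.$$

Let $f=\Theta(\kappa F)$, where $\Theta$ is $C^\infty$, $0\le\Theta'\le1$, $\Theta\ge-0.9\Delta$, and $\Theta(t)=t$ for $t\ge-0.8\Delta$. Then $f$ satisfies (C1).

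If $\langle p,x\rangle=0$, then $\kappa F\ge-\Delta/10-G\delta\ge-0.6\Delta$ on the ball of radius $\delta$ around $x$. On that ball $\nabla f=\kappa\nabla F$. Taking inner products with $u_\star$ gives
$$\|\nabla f(x)\|_\delta\ge\frac{Ga}{\sqrt{1+a^2}}-8\eta G\qquad\text{whenever }\langle p,x\rangle=0.\tag{9}$$

*Step 4: The ideal answers are true gradients.* Assume $\mathcal E$, and let $1\le k<K$. At the ideal iterate $x_k$, block $k-1$ equals $-\kappa\eta\lambda_{k-1,k-1}e_{k-1,\ell_{k-1}}$, and all later blocks vanish. Hence $\Gamma_{k,\ell_{k-1}}=1$ near $x_k$.

By (5), the last step is orthogonal to $v_k$. Therefore
$$\varphi_k(x_k)=\varphi_k(x_{k-1})\in[\ell_{k-1},\ell_{k-1}+1)\pmod J,$$
*whatever the length of that step*. The first term in the active bracket thus has gradient $v_k$. The second has gradient $\eta e_{k,\ell_k}$. The same holds for $k=0$, with the gate $\Gamma_{0,0}$.

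Since $\langle p,x_k\rangle=0$, we get $\nabla f(x_k)=\kappa(p+v_k+\eta e_{k,\ell_k})$, which is (7). By induction, the run on $f$ coincides with the ideal run on $\mathcal E$. All its gradients are orthogonal to $p$, so (9) applies to their span. Finally, Fubini's theorem gives fixed values of $\theta_1,\dots,\theta_K$ for which $\mathcal E$ has probability at least $1-\rho$ over the seed. ∎

### A.2 Proof of Theorem 1

Define
$$\nu_\beta=\frac{1-\beta}{1+\beta},\qquad\nu=1-\gamma+\gamma\nu_\beta=\frac{1+\beta-2\gamma\beta}{1+\beta}.$$
Then $\epsilon_\star^2=\nu G^2/(1+2\nu)$.

**(i)** Substituting $\boldsymbol d_k=\beta\boldsymbol d_{k-1}+(1-\beta)g_k$ and expanding gives
$$\langle g_k,\boldsymbol d_{k-1}\rangle+\nu_\beta\|g_k\|^2=(1+\nu_\beta)\Big\|\frac{\boldsymbol d_k+\boldsymbol d_{k-1}}2\Big\|^2+\frac{\|\boldsymbol d_k\|^2-\|\boldsymbol d_{k-1}\|^2}{2(1-\beta)}.$$
Sum this over $k<K$. The last term telescopes to a nonnegative number. Add $\gamma$ times the resulting inequality to $1-\gamma$ times its version for $\beta=0$. This yields
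$$\sum_{k=0}^{K-2}\langle g_{k+1},\boldsymbol m_k\rangle+\nu\sum_{k<K}\|g_k\|^2\ge\sum_{k<K}\Big[\gamma(1+\nu_\beta)\Big\|\frac{\boldsymbol d_k+\boldsymbol d_{k-1}}2\Big\|^2+2(1-\gamma)\Big\|\frac{g_k+g_{k-1}}2\Big\|^2\Big].\tag{10}$$

The two weights on the right sum to $1+\nu$. By convexity, (4) holds when $h_k$ is the corresponding weighted mean of the two vectors. The coefficient distributions of $\boldsymbol m_k$ and $h_k$ have means at most $\beta/(1-\beta)+1/2\le\tau$. Lemma 7 proves (i).

**(ii)** Let $u,e_0,e_1,\dots$ be orthonormal, and put $A_k=\sum_ic_{k,i}=1-\gamma\beta^{k+1}$. Starting from $o_0=e_0$, define recursively
$$\mu_k=\sum_{i\le k}c_{k,i}o_i,\qquad r_k=\frac{\nu A_k}{\langle\mu_k,o_k\rangle},\qquad o_{k+1}=-r_ko_k+\sqrt{1-r_k^2}\,e_{k+1}.$$
We prove by induction that this is well defined, with
$$0<r_k\le1,\qquad1-r_k\le2\gamma\beta^{k+1}.\tag{11}$$

For $k=0$ we have $r_0=\nu$ and $1-\nu=2\gamma\beta/(1+\beta)$, so (11) holds. Suppose that it holds for $k$. Then $o_{k+1}$ is a unit vector and $\langle o_{k+1},\mu_k\rangle=-\nu A_k$. From (1),
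$$\mu_{k+1}=(1-\gamma\beta)o_{k+1}+\beta\mu_k-\beta(1-\gamma)o_k.$$
Using $1-\gamma\beta=\nu(1+\beta)-\beta(1-\gamma)$, we obtain
$$\langle\mu_{k+1},o_{k+1}\rangle=\nu(1+\gamma\beta^{k+2})-\beta(1-\gamma)(1-r_k).$$
Put $t=\gamma\beta^{k+2}<1$. By (11) and $1-\gamma\le\nu$, the right-hand side lies in $[\nu(1-t),\nu(1+t)]$. Hence $(1-t)/(1+t)\le r_{k+1}\le1$, which proves (11) for $k+1$.

Now set $z_k=(\sqrt\nu\,u+o_k)/\sqrt{1+\nu}$. These are unit vectors with $a=\langle z_k,u\rangle=\sqrt{\nu/(1+\nu)}$, and
$$\Big\langle z_{k+1},\sum_{i\le k}c_{k,i}z_i\Big\rangle=\frac{\nu A_k+\langle o_{k+1},\mu_k\rangle}{1+\nu}=0.$$
Thus (5) holds for $\lambda_{k,i}=\alpha_kc_{k,i}$, and $\lambda_{k,k}>0$. Since $a^2/(1+a^2)=\nu/(1+2\nu)$, Lemma 8 proves (ii).

**(iii)** Put $a=\frac12\sqrt{1-\overline{\gamma\beta}}$ and $A_k=\sum_ic_{k,i}\le1$. Define
$$o_0=\frac{e_0}2,\qquad\mu_k=\sum_{i\le k}c_{k,i}o_i,\qquad o_{k+1}=-\frac{a^2A_k\mu_k}{\|\mu_k\|^2}+\frac{e_{k+1}}2.$$
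We have $\|\mu_k\|\ge\langle\mu_k,e_k\rangle=c_{k,k}/2\ge2a^2$, so $\|o_{k+1}\|^2\le1/2$. The vectors $z_k=au+o_k$ therefore have norm at most one, and they satisfy (5). Since $a^2/(1+a^2)\ge(1-\overline{\gamma\beta})/5$, Lemma 8 proves (iii). ∎

### A.3 Proof of Theorem 2

**(i)** Let $c_j=2(M-j)/(M(M+1))$ for $j<M$, and let $h_k=\frac1{M+1}\sum_{j=0}^Mg_{k-j}$. Extend $g_0,\dots,g_{K-1}$ by zero to all integers. Expanding the squares gives the Fejér kernel identity
$$\Big(1+\frac1M\Big)\sum_{k\in\mathbb Z}\|h_k\|^2=\frac1M\sum_{k<K}\|g_k\|^2+\sum_{k=0}^{K-2}\langle g_{k+1},\boldsymbol m_k\rangle.$$
Hence (4) holds with $\nu=1/M$. Lemma 7 applies with $\tau=M$, and $\nu/(1+2\nu)=1/(M+2)$.

**(ii)** Let $e_0,\dots,e_M$ be orthonormal. Set $z_k=e_{k\bmod(M+1)}$ and $u=(e_0+\dots+e_M)/\sqrt{M+1}$. Each $z_{k+1}$ is orthogonal to its $M$ predecessors, so (5) holds for all admissible coefficients. Apply Lemma 8 with $a=1/\sqrt{M+1}$. ∎

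### A.4 Proof of Theorem 3

We modify Lemma 8 so that the spare coordinates are erased and reused. Keep $J$, $\kappa$, $S$, $\chi_\ell$, and $\Theta$ from its proof.

Let $z_0,z_1,p$ be orthonormal, $u=(z_0+z_1)/\sqrt2$, and $v_i=z_i-p$. Then (6) holds with $a=1/\sqrt2$. From the remaining coordinates $y_j$, form $2J$ groups indexed by $(i,\ell)\in\{0,1\}\times[0:J-1]$, each of size $q=2\lfloor(d-3)/(4J)\rfloor$. Leftover coordinates are unused.

*Step 1: An ideal run.* A *random table* assigns independent values to real arguments. Each value is sampled when it is first read and is retained afterwards. We use the following independent tables:

- $\theta_0$ and $\theta_1$, with values uniform on $[0,J)$;
- $U_j$, with values uniform on $[0,2\pi)$;
- $I_j$, whose values are fair bits.

We prescribe $\theta_0(0)=1/2$. We also prescribe $I_j(0)=1$ for half of group $(0,0)$, and $I_j(0)=0$ for all other $j$. Call coordinate $j$ *marked* if $I_j(y_j)=1$. Define
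$$\varphi_i(x)=\frac{\langle v_i,x\rangle}w+\theta_i(\langle v_i,x\rangle),\qquad\omega_j(x)=\frac{y_j}{w'}+U_j(\langle u,x\rangle).$$

The run has a state $(i,\ell)$, initially $(0,0)$. At step $k$, let $\ell'=\lfloor\varphi_{1-i}(x_k)\rfloor\bmod J$. Call a coordinate *active* if it is marked or belongs to group $(1-i,\ell')$. Answer
$$g_k=\kappa\Big(z_i+\frac\eta{\sqrt d}\sum_{j\text{ active}}\cos(\omega_j(x_k))\,e_j\Big),\tag{12}$$
and change the state to $(1-i,\ell')$.

Such a step strictly decreases $\langle u,x\rangle$ and $\langle v_i,x\rangle$, and leaves $\langle v_{1-i},x\rangle$ unchanged. This has two consequences. First, in state $(i,\ell)$ we always have $\lfloor\varphi_i(x_k)\rfloor\equiv\ell\pmod J$. Second, each step reads $\theta_{1-i}$ and all $U_j$ at new arguments. Hence $\varphi_{1-i}(x_k)\bmod J$ and the $\omega_j(x_k)\bmod2\pi$ are independent and uniform given the past. The law of the iterates therefore does not depend on $w$ or $w'$.

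*Step 2: The marks reveal the state.* We claim that the following invariant persists with high probability:

> The marked fraction lies in $[0.45,0.55]$ in the group of the current state, and is at most $0.3$ in every other group.

It holds initially. For each active coordinate, only finitely many positive learning rates return it to a previously visited value. The cosines in (12) are independent and have no atoms, so these finite sets are almost surely disjoint. Whatever $\alpha_k$ is chosen, all active coordinates but at most one therefore receive fresh fair bits. Inactive coordinates do not move and stay unmarked.

The next state's group has $q$ active coordinates, and every other group has at most $0.55q$. For $q\ge400$, Hoeffding's inequality shows that a step destroys the invariant with probability at most $4Je^{-q/1000}$. Take $K=\lceil e^{cd}\rceil$, with $c=c(\eta)$ small enough. For $d\ge1/c$, the invariant then holds for $K$ steps with probability at least $1-e^{-cd}/2$.

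*Step 3: Smooth tables.* Replace each table by a step function on a uniformly shifted grid of mesh $h$. Its cells carry independent values, with the prescribed values used in the cell containing zero. Multiply by a smooth cutoff that vanishes near cell boundaries and equals one at distance at least $\zeta h$ from them.

The ideal run reads finitely many arguments. If $\zeta$ and $h$ are small enough, the following events hold together with probability at least $1-e^{-cd}/2$:

- distinct arguments of each table lie in distinct cells;
- every argument lies at distance more than $\zeta h$ from the cell boundaries;
- the fractional parts of the phases $\varphi_{1-i}(x_k)$ lie in $(\zeta,1-\zeta)$.

These choices do not depend on $w$ or $w'$. Sample each cell's value when it is first read. This couples the two kinds of tables so that, on the above events, the smooth tables return the ideal values and are locally constant at every argument read.

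*Step 4: The loss.* From now on, use the smooth tables. Let $\Gamma_{i,\ell}\in[0,1]$ be a smooth function of the group means of $I_j(y_j)$. Choose it to equal one when group $(i,\ell)$ has mean at least $0.45$ and all others have mean at most $0.3$. Choose it to vanish unless group $(i,\ell)$ is the only one with mean above $0.4$. At most one gate is then nonzero at any point.

For $j$ in group $(1-i,\ell')$, put
$$A_{i,j}=I_j(y_j)+(1-I_j(y_j))\chi_{\ell'}(\varphi_{1-i}(x)).$$
For all other $j$, put $A_{i,j}=I_j(y_j)$. Define
$$F(x)=\langle p,x\rangle+\sum_{i,\ell}\Gamma_{i,\ell}\Big[wS(\varphi_i(x)-\ell)+\frac{\eta w'}{\sqrt d}\sum_jA_{i,j}\sin\omega_j(x)\Big].$$

The derivatives of the tables and gates have deterministic bounds that do not depend on $w$ or $w'$. Two terms of the gradient of a bracket carry no small factor. One is $S'v_i$. The other is $\frac\eta{\sqrt d}\sum_jA_{i,j}\cos(\omega_j)e_j$, which has norm at most $\eta$. All other contributions to $\nabla F-p$, and the brackets themselves, tend to zero uniformly when we choose first $w$ and then $w'$ small.

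Hence (8) holds, and $f=\Theta(\kappa F)$ satisfies (C1) and (9). On the events of Steps 2 and 3, $\nabla f(x_k)$ equals (12) for all $k<K$. The run on $f$ therefore stays orthogonal to $p$. Since $a/\sqrt{1+a^2}=1/\sqrt3$, fixing the tables by Fubini's theorem completes the proof. ∎

### A.5 Proof of Theorem 4

The loss has a gentle slope in one coordinate and staircases in the others. Each sample pushes a new block of coordinates up the staircases. At least half of them meet only flat parts and are never pulled back. The height they gain cancels the progress along the slope.

*Step 1: The loss.* Put
$$B=2(D+1),\qquad h=\frac{144\sqrt B\,\epsilon^2}{L\sigma},\qquad E=\frac{Lh^2}{18}.$$
These choices and the definition of $N$ give
$$\frac{E\sigma}{2h\sqrt B}=4\epsilon^2,\qquad ENB=\frac{1152B^2\epsilon^4N}{L\sigma^2}\le\frac\Delta8,\qquad\frac{3E}{2h}\sqrt{NB}=\frac{12B\epsilon^2\sqrt N}\sigma\le\frac H4.\tag{13}$$

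Let $s(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. For $r\in[0:B-1]$, define
$$\psi_r(y)=\sum_{l\ge0}s\big(|y|/h-r-lB\big).$$
Then $|\psi_r'|\le3/(2h)$, the derivative $\psi_r'$ is $6/h^2$-Lipschitz, and $\psi_r(0)=\psi_r'(0)=0$. Moreover,
$$\psi_r(y)\ge\frac{|y|}{hB}-1,\qquad\psi_r'(y)=0\ \text{ unless }\lfloor|y|/h\rfloor\equiv r\pmod B.\tag{14}$$

The variable is $x=(t,y)$, where $t\in\mathbb R$ and $y=(y_{j,r})$ consists of $P=100(N+1)^2$ blocks of size $B$. Write $\psi(y)=(\psi_r(y_{j,r}))_{j,r}$, and define
$$Q(v)=\max\Big\{\langle u,v\rangle-\tfrac12\|u\|^2 : u\in[0,1]^{PB},\ \textstyle\sum_lu_l\le NB\Big\},\qquad\Phi(x)=2\epsilon t+E\,Q(\psi(y)).$$
The gradient $\nabla Q(v)$ is the projection of $v$ onto the feasible set. It is therefore 1-Lipschitz, with entries in $[0,1]$ and norm at most $\sqrt{NB}$. By (13), $\|\nabla\Phi\|\le H/2$. The Lipschitz constant of $\nabla\Phi$ is at most $E(9/4+6)/h^2\le L/2$.

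In this proof, let $\Theta(0)=0$ and $\Theta'(z)=\min\{1,\max\{0,2+2z/\Delta\}\}$. Thus $\Theta(z)=z$ for $z\ge-\Delta/2$, and $\Theta\ge-\Delta$. Define
$$f=\Theta(\Phi),\qquad f_{j,\pm}=f\pm\frac\sigma{\sqrt B}\sum_ry_{j,r}\qquad(1\le j\le P).$$
The $2P$ components average to $f$, and $f(0)=0$. Their gradients have variance $\sigma^2$ and norm at most $H/2+\sigma\le G$. Their smoothness constants are at most $L/2+(2/\Delta)(H/2)^2\le L$. Hence (C1) and Assumption 1 hold.

*Step 2: Coordinates that are never pulled back.* With probability at least $0.99$, the first $N$ samples belong to distinct blocks. Fix such a sample sequence and any run in the family that uses at most $N$ samples. The rest of the proof is deterministic.

By (1),
$$x_k=-\sum_i\Lambda_{k,i}g_i,\qquad\Lambda_{k,i}=\sum_{l=i}^{k-1}\alpha_lc_{l,i}\ge0,$$
where empty sums are zero. Consider a block sampled at step $i$. If only the linear noise term acted on this block, its coordinates would have a fixed sign and the common modulus
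$$V_k=\frac{\sigma\Lambda_{k,i}}{b_i\sqrt B}.$$

For $k>i$, the integers $\lfloor V_k/h\rfloor$ take at most $D+1$ values. In case (i), this holds because $V_k$ is constant. In case (ii), there are $D-1$ indices with $i<k<i+D$. Since $c_{l,i}\le\bar\beta^{\,l-i}$, all $V_k$ with $k\ge i+D$ lie in an interval of length at most
$$\frac{\sigma\bar\alpha\bar\beta^D}{(1-\bar\beta)\sqrt B}\le h.$$
This interval accounts for at most two more values.

Consequently, we can select $B/2$ residues $r$ modulo $B$ that are never visited. By (14) and induction on $k$, the partial derivative of $f$ in each corresponding coordinate vanishes at every iterate. These coordinates therefore have modulus exactly $V_k$ throughout the run.

*Step 3: The loss stays high.* Let $x=\sum_k\pi_kx_k$ be a convex combination of the iterates. Put $\Lambda_i=\sum_k\pi_k\Lambda_{k,i}$ and $\Lambda=\sum_i\Lambda_i$. Since $\partial_tf\le2\epsilon$ everywhere, the first coordinate of $x$ is at least $-2\epsilon\Lambda$.

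Step $i$ provides $b_iB/2$ selected coordinates, each of modulus $\sigma\Lambda_i/(b_i\sqrt B)$ at $x$. In the definition of $Q$, take $u$ to be the indicator of all selected coordinates. By (14),
$$Q(\psi(y))\ge\frac{\sigma\Lambda}{2h\sqrt B}-NB.$$
Together with (13), this gives
$$\Phi(x)\ge-4\epsilon^2\Lambda+4\epsilon^2\Lambda-\Delta/8=-\Delta/8.$$

Finally, consider any point with $\Phi\ge-\Delta/4$. Because $\delta H/2\le\Delta/4$, we have $\Phi\ge-\Delta/2$ on its $\delta$-ball. On this ball $\partial_tf=2\epsilon$, so the point has $\|\nabla f\|_\delta\ge2\epsilon$. This proves the assertions about the run. It also shows that every $(\delta,\epsilon)$-stationary point has $\Phi<-\Delta/4$, and hence $f\le-\Delta/4$. ∎

### A.6 Proofs of Proposition 5 and Corollary 6

*Proof of Proposition 5.* The parameters satisfy $\nu\le2/T$, $\gamma(1+\nu_\beta)\ge1/2$, and $\Delta/(\alpha K)\le G^2/T$. By (3) and (10),
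$$\frac1K\sum_{k<K}\mathbb E\Big\|\frac{\boldsymbol d_k+\boldsymbol d_{k-1}}2\Big\|^2\le\frac{6G^2}T.$$
Since $\|\boldsymbol d_k-\boldsymbol d_{k-1}\|\le2G/T$, it follows that $\frac1K\sum_{k<K}\mathbb E\|\boldsymbol d_k\|\le4G/\sqrt T$. As $K\ge2T$,
$$\mathbb E\|\boldsymbol d_{R+j}\|\le\frac{8G}{\sqrt T}\qquad(-1\le j\le T-1).$$

Average the identity $g_k=\boldsymbol d_{k-1}+T(\boldsymbol d_k-\boldsymbol d_{k-1})$ over $k\in[R:R+T-1]$. This gives $\mathbb E\|\bar g\|\le24G/\sqrt T$. The average $v$ of the true gradients over this window therefore satisfies
$$\mathbb E\|v\|\le\frac{25G}{\sqrt T}\le\frac\epsilon{20}.$$

We also have $\|\boldsymbol m_k\|\le\|\boldsymbol d_k\|+G/T$. The expected path length in the window is thus at most $9\alpha G\sqrt T=\delta/20$. By Markov's inequality, with probability at least $0.9$, both $\|v\|\le\epsilon$ and the path length is at most $\delta$. In that case $x_R$ is $(\delta,\epsilon)$-stationary. ∎

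*Proof of Corollary 6.* The lower bounds follow from Theorem 4, with $D=0$ and $D=\mathcal O(\log(1/\epsilon))$, respectively. The upper bound for QHM is Proposition 5.

For SGD, Ghadimi and Lan (2013) show that, under $L$-smoothness and variance at most $\sigma^2$, a suitable constant learning rate gives
$$\mathbb E\|\nabla f(x_R)\|^2=\mathcal O\Big(\frac{L\Delta}K+\sigma\sqrt{\frac{L\Delta}K}\Big)$$
at a uniformly chosen iterate. Markov's inequality and $\|\nabla f\|_\delta\le\|\nabla f\|$ give the matching bound $\mathcal O(\epsilon^{-4})$. ∎
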